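# Beyond Shift Tests: A Sharp Factor of T When Both Time Series Are Stationary

Claude

*Autonomous unpublished manuscript*

The shift test of Harris (2020) is a valid test of independence as soon as one of two time series is stationary. We determine the most that can be gained when both are. For every record length T ≥ 2 and every ε > 0, we construct a jointly stationary pair of finite-valued series in which the joint law of two observed segments, one from each series, does not depend on where either starts. Against this pair every shift test, and every test that is valid with only one series stationary, has power at most its level. Yet an explicit test, valid at level (1+ε)/T for all independent stationary series, rejects with probability 1. The factor T is the largest possible. For tests that read D consecutive samples of each series, the sharp gain over shift tests is T/(T−D+1). A gain of order T persists for binary series, each of which is a sequence of fair coin tosses over the record.

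Time shifts give independence tests that need no model of autocorrelation. Harris (2020) ranks the association of two simultaneous segments among the associations obtained by displacing one segment by up to $N$ steps. If the series are independent and the displaced one is stationary, the rank is at most $M$ with probability at most $M/(N+1)$, and this constant is sharp. Yuan and Shou (2024) developed the method for biological data. Yao and Zhou (2026) used the same bound to obtain a consistent test for jointly ergodic series with no shared nontrivial eigenvalue. Liang et al. (2025) assumed both series stationary, shifted both, and proved a corresponding rank bound.

These finite-sample guarantees all use one consequence of the null hypothesis: moving a segment within the record does not change any distribution. Here we show that when both series are stationary, the null has other testable consequences, which take the form of Bell inequalities. They can reveal dependence that no shift test detects, whatever association measure it uses, and we find the exact size of their largest advantage.

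## The comparison framework

We observe records $X=(X_t)_{t=0}^{T-1}$ and $Y=(Y_t)_{t=0}^{T-1}$, with $T\ge2$ and values in finite sets. Following Harris, $X[a:b]$ denotes $(X_t)_{t=a}^{b-1}$. A *test* is a function $\phi(x,y)\in[0,1]$ giving the probability of rejection. It has *span* $D$ if it depends only on $x[a:a+D]$ and $y[b:b+D]$, for some fixed $a$ and $b$.

Call a law of $(X,Y)$ *shift-invisible* if

$$(X,Y[0:T-1])\overset{d}{=}(X,Y[1:T])\quad\text{and}\quad(X[0:T-1],Y)\overset{d}{=}(X[1:T],Y).\tag{1}$$

By iteration, the joint law of any segment of $X$ and any segment of $Y$ then depends only on their lengths. A simultaneous segment therefore predicts the other series exactly as well as a displaced one. Every shift-invisible law is the law of a record from a jointly stationary pair (Lemma 1).

We compare three worst-case rejection probabilities:

- $\alpha_1(\phi)$ is the supremum of $\mathbb E\phi$ over independent $X$ and $Y$ with $Y$ stationary.
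- $\alpha_2(\phi)$ is the supremum over independent $X$ and $Y$ with both stationary.
- $\alpha_{\rm sh}(\phi)$ is the supremum over shift-invisible laws.

A *shift test of level* $\alpha$ is any test with $\alpha_{\rm sh}(\phi)\le\alpha$, that is, any test whose level follows from (1). By linear programming duality, this holds exactly when there are functions $g$ and $h$ such that, for all $x,y$,

$$\phi(x,y)\le\alpha+g(x,y[0:T-1])-g(x,y[1:T])+h(x[0:T-1],y)-h(x[1:T],y).$$

The class is broad. It contains every test that is valid with only $Y$ stationary, or with only $X$ stationary (Theorem 3). In particular it contains Harris's conservative test for every association measure and every $N$. It also contains the test calibrated by Theorem 1 of Liang et al. (Lemma 2).

We prove that every test satisfies

$$\alpha_2\le\alpha_{\rm sh}\le\alpha_1\le T\alpha_2,\tag{2}$$

and that a test of span $D$ satisfies

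$$\alpha_{\rm sh}\le\frac{T}{T-D+1}\,\alpha_2.\tag{3}$$

Our main result is that **neither constant can be reduced, for any $T$ and $D$** (Theorem 6). For $D=T$, we construct a test with $\alpha_2\le(1+\epsilon)/T$ that always rejects under a certain shift-invisible law. At the same level, every shift test has power at most $(1+\epsilon)/T$ against that law.

The sharp construction uses a large alphabet. Theorem 7 shows that the gap still has order $T$ for binary series, even when each record on its own is a sequence of fair coin tosses.

### Example

The gap already appears for three binary samples. Let $\kappa(x)\in\{0,1,2\}$ count the changes of value in the triple $x$. Reject when neither triple is constant and

$$\kappa(x)+\kappa(y)\equiv x_1y_1\pmod 2.\tag{4}$$

For each nonconstant $y$, the rejected $x$ are exactly the triples occurring in one periodic sequence:

| $y$ | Rejected $x$ | Repeating pattern |
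|---|---|---|
| 101 | 010, 101 | 01 |
| 011 or 110 | 001, 010, 100 | 001 |
| 010 | 011, 110, 101 | 011 |
| 001 or 100 | 001, 011, 110, 100 | 0011 |

Let $(X,Y)$ be uniform on these 19 pairs. Given $Y$, the record $X$ comes from a periodic sequence with uniform phase. The same holds with the roles exchanged, since (4) is symmetric. So this law is shift-invisible, and the test always rejects under it.

By Lemma 1, the law of three samples of a stationary binary series is a mixture of these four periodic laws and the two constant ones. For independent series, the rejection probability is 0 if either is constant, and otherwise is:

| | 01 | 001 | 011 | 0011 |
|---|---|---|---|---|
| **01** | 3/4 | 1/6 | 2/3 | 1/4 |
| **001** | 1/6 | 4/9 | 7/9 | 5/6 |
| **011** | 2/3 | 7/9 | 1/9 | 1/3 |
| **0011** | 1/4 | 5/6 | 1/3 | 3/4 |

Thus $\alpha_2=5/6$, while $\alpha_{\rm sh}=1$.

Equation (4) is the winning condition of the game of Clauser et al. (1969). Each series is "asked" about a run of zeros or a run of ones, and "answers" whether that run has length one. Independent stationary series behave as classical players. The 19-point law behaves as the no-signalling box of Popescu and Rohrlich (1994).

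A second example gives small significance levels. Let the symbols be $n\times n$ binary matrices, added modulo 2, and let $e_{st}$ be the matrix with a single 1 in position $(s,t)$. Give each symbol one of $n$ equally frequent labels $\lambda$. Take $(X,Y)$ uniform on the solutions of

$$X_0+X_{T-1}+Y_0+Y_{T-1}=e_{\lambda(X_1),\lambda(Y_1)}.\tag{5}$$

Deleting any one of the four end samples leaves the rest independent and uniform, so this law is shift-invisible. Reject if (5) holds and, in each record, the label at time 1 does not recur later. This test has $\alpha_2\le2/(T-1)$, and its power tends to 1 as $n$ grows (corollary to Lemma 5). For records of length 300, its level is below 0.007.

### Discussion

Permutation tests have no gap of this kind. A law invariant under separate permutations of the two records is a mixture of laws of independent exchangeable records, so no test valid for that null can detect it (compare Lehmann and Stein, 1949). Shifts differ because they move samples out of the record. A shift-invisible law can be continued in $X$, in $Y$, or in both at once, but it need not have a continuation invariant under shifting each series separately.

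Related failures of extension are known for two-dimensional random fields (Chazottes et al., 2012; Goldstein et al., 2017; Wang and Navascués, 2017). The closest general result is the theorem of Aubrun et al. (2021) that the minimal and maximal tensor products of two non-simplicial proper cones differ. Applied to the cones of stationary laws on $T$ samples, it implies that some gap exists. Here we determine its size. The equations in Lemma 5 form a linear nonlocal game, and bounding the classical value of such games by excluding cycles is a known idea (Rosicka et al., 2021). The new steps are to embed these games in overlapping windows of time series, to obtain the exact constant, and to reach the right order with one bit per sample.

Our examples are worst cases. They depend on $T$, and each test is designed for its alternative, so they do not conflict with consistency results for a fixed process. Large gains also require a test to span nearly the whole record: by (3), a test of span at most $T/2+1$ gains at most a factor of 2. The examples do not rely on a failure of ergodicity. Mixing any of them with a fraction $\delta>0$ of the uniform law preserves (1), costs at most $\delta$ in power, and makes the joint Markov chain of Lemma 1 irreducible and aperiodic.

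Finally, shift tests keep a computational advantage. Given the table of a test, $\alpha_{\rm sh}$ is the value of a linear program. Computing $\alpha_2$ is NP-hard even for $T=2$, when the alphabet is part of the input (Theorem 8).

# Appendix

We first prove the upper bounds (2) and (3), and then construct the examples. Throughout, $I$ is the indicator function and $\mathbb Z_n$ denotes the integers modulo $n$. The first part of the following lemma is standard (see Goldstein et al., 2017).

**Lemma 1.** *Let $Z$ be a random word of length $T$ with $Z[0:T-1]\overset d=Z[1:T]$. Then $Z$ has the law of a segment of a stationary Markov chain of order $T-1$. Its law is also a mixture of uniform laws on simple directed cycles, in the graph where each word $z$ is an edge from $z[0:T-1]$ to $z[1:T]$.*

*Under a shift-invisible law, $(X,Y)$ is a record of a jointly stationary pair. Conditionally on $X$, the record $Y$ comes from a stationary series.*

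**Proof.** The conditional law of $Z[1:T]$ given $Z[0:T-1]$ is a Markov kernel that preserves their common law. Successive states of the resulting stationary chain overlap, and spell out the required sequence. The hypothesis also says that the law of $Z$ is a circulation on the graph, and every nonnegative circulation is a nonnegative combination of simple cycles.

The two identities in (1) together give the hypothesis for $Z_t=(X_t,Y_t)$. The first identity gives it for $Y$ conditionally on $X$. ∎

**Lemma 2.** *Let $V$ be a real function and put $V_{ij}=V(X[i:i+D],Y[j:j+D])$ for $0\le i,j\le T-D$. Fix $t$ in this range, and let $m=\sum_{i,j}I(V_{ij}\ge V_{tt})$ and $k=\min(t+1,T-D+1-t)$. Under any shift-invisible law, $\mathbb P(m\le M)\le M/k^2$.*

**Proof.** This is the counting argument of Harris (2020) in two dimensions. All contiguous $k\times k$ blocks of the array have the same law. Call an entry of a block *high* if at most $M$ entries of that block are at least as large. A block has at most $M$ high entries, as one sees by considering the smallest of them.

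For each of the $k^2$ positions in a block, some block of the array has $(t,t)$ in that position. Each position is therefore high with probability at least $\mathbb P(m\le M)$. Summing over positions gives the bound. ∎

**Theorem 3.** *Every test satisfies (2), and every test of span $D$ satisfies (3).*

**Proof.** Independent stationary series satisfy (1), so $\alpha_2\le\alpha_{\rm sh}$. By Lemma 1, a shift-invisible law is a mixture of laws with $X$ deterministic and $Y$ stationary, so $\alpha_{\rm sh}\le\alpha_1$.

For a word $x$ of length $T$, let $X^x$ be its periodic repetition with a uniformly random phase. This series is stationary, and its record equals $x$ with probability at least $1/T$. For any stationary $Y$ independent of it, $\alpha_2\ge\mathbb E\phi(x,Y)/T$. Hence $\alpha_1\le T\alpha_2$.

Now let $\phi(x,y)=\psi(x[a:a+D],y[b:b+D])$, and let $(X,Y)$ be shift-invisible. For each $x$ of positive probability, pair $X^x$ with an independent stationary series whose record has the law of $Y$ given $X=x$. Keeping only the phases in which the segment read by the test lies within one copy of $x$ gives

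$$\alpha_2\ge\frac1T\sum_{j=0}^{T-D}\mathbb E\big[\psi(x[j:j+D],Y[b:b+D])\mid X=x\big].$$

Average over $x$. By (1), each of the $T-D+1$ terms becomes $\mathbb E\phi(X,Y)$, which proves (3). ∎

The examples for general $T$ all come from one construction.

**Definition.** Let $G$ be a finite vector space over $\mathbb F_2$, and let the symbols be elements of $G^d$. Given integer *phases* $a$ and $b$, index the record $x$ by the times $a,\dots,a+T-1$ and the record $y$ by $b,\dots,b+T-1$.

A *check* consists of a period $L$ with $1\le L<T$, two residue classes modulo $L$, a coordinate $i\in\{1,\dots,d\}$, and a $G$-valued function $c$. Let $s$ be the unique time in $[a,a+L)$ in the first class, and $t$ the unique time in $[b,b+L)$ in the second. With $\ell=T-L$, the check *holds* if

$$x^{(i)}_s+x^{(i)}_{s+\ell}+y^{(i)}_t+y^{(i)}_{t+\ell}=c\big(s\bmod n,\ t\bmod n,\ x[s+1:s+\ell],\ y[t+1:t+\ell]\big).\tag{6}$$

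Here $n$ is a fixed common multiple of the periods in use. A finite family of checks is *separated* if any two checks on the same coordinate have disjoint first classes and disjoint second classes.

The *law of the family* is obtained by drawing $a$ and $b$ independently and uniformly from $\{0,\dots,n-1\}$, and then drawing $(X,Y)$ uniformly from the pairs for which all checks hold. The *clock* of a sample is its time modulo $n$.

**Lemma 4.** *The law of a separated family is well defined, and under it each record alone is uniformly distributed. The law is shift-invisible, and remains so if every sample is tagged with its clock.*

**Proof.** Fix the phases, and let $f$ be the product over all checks of $|G|\,I(\text{the check holds})$.

If a check has $s+\ell=\tau$, then $\tau-T=s-L$ lies in its first class. The checks ending at a given time $\tau$ therefore use different coordinates. None of their right sides involves $x_\tau$, so the product of their factors averages to 1 over $x_\tau$. Checks that end earlier do not involve $x_\tau$.

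Averaging $f$ over the symbols of $x$, from last to first, thus removes every factor. So $f$ is a probability density with respect to the uniform law, and $Y$ is uniform under it. By symmetry, so is $X$. As $f$ is constant on its support, it is the density of the uniform law on solutions.

Similarly, $x_a$ occurs only in the checks with $s=a$, on their left sides and in different coordinates. Under phases $(a,b)$, deleting the first sample of $X$ therefore leaves as density the product over the checks whose first class meets $[a+1,a+L)$.

Under phases $(a+1,b)$, deleting the last sample of $X$ removes the checks with $s=a+L$, and leaves the same product. In both cases the remaining samples of $X$ have times $a+1,\dots,a+T-1$, so the clocks agree too. The construction is $n$-periodic in $a$, so averaging over the phases gives the second identity in (1). The first follows by symmetry. ∎

In the next three results, $G$ is the space of binary matrices indexed by $\mathbb Z_n\times\mathbb Z_n$, with standard basis $(e_{st})$.

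**Lemma 5.** *Let $(S,A)$ and $(S',A')$ be independent random pairs in $(\mathbb Z_n\cup\{*\})\times G$. For $s,t\in\mathbb Z_n$ put $\mu_s=\mathbb P(S=s)$ and $\nu_t=\mathbb P(S'=t)$. Let $\mu=\sum_s\mu_s$, $\nu=\sum_t\nu_t$, $p=\max_s\mu_s$ and $q=\max_t\nu_t$. Then*

$$\mathbb P\big(S\ne*,\ S'\ne*,\ A+A'=e_{SS'}\big)\le p\nu+q\mu-pq.$$

**Proof.** Draw independent variables $A_s$ and $A'_t$ with the laws of $A$ given $S=s$ and of $A'$ given $S'=t$, choosing arbitrarily when the condition has probability zero. Form the bipartite graph joining $s$ to $t$ when $A_s+A'_t=e_{st}$, and give this edge weight $\mu_s\nu_t$. The required probability is the expected total weight.

The graph has no cycle. Adding the equations around a cycle would cancel every $A_s$ and $A'_t$, leaving a nonempty sum of distinct basis vectors equal to zero.

Root each tree of this forest, making a vertex $s^*$ with $\mu_{s^*}=p$ one of the roots. Charge each edge to its endpoint farther from the root. A vertex $s$ is charged at most $q\mu_s$, a vertex $t$ at most $p\nu_t$, and $s^*$ nothing. The total weight is thus at most $q(\mu-p)+p\nu$. ∎

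**Corollary.** *Let $T\ge3$, let $n$ be a power of 2, and let $\lambda:G\to\mathbb Z_n$ take each value equally often. The law defined by (5) is shift-invisible, and each record consists of independent uniform symbols. The test described after (5) has $\alpha_2\le2/(T-1)$, and power at least $1-2T/n$ against this law.*

**Proof.** Equation (5) is a single check of period 1, so Lemma 4 applies. In each record, the label at time 1 recurs with probability at most $T/n$. This gives the power.

Now let $X$ and $Y$ be independent and stationary. Put $A=X_0+X_{T-1}$. Put $S=\lambda(X_1)$ if this label differs from $\lambda(X_2),\dots,\lambda(X_{T-1})$, and $S=*$ otherwise. Define $(S',A')$ likewise from $Y$. For $s\in\mathbb Z_n$, the translates of the event $\{S=s\}$ by $0,\dots,T-2$ steps are disjoint. Hence $p\le1/(T-1)$, and similarly $q\le1/(T-1)$. Lemma 5 bounds the rejection probability by $p+q$. ∎

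To reach the exact constant we replace labels by clocks. A series that shows one clock reading often must reset its clock often, and each reset spoils a run of windows.

**Theorem 6.** *Let $2\le D\le T$ and $\epsilon>0$. There are a finite alphabet, a shift-invisible law, and a nonrandomized test of span $D$ that rejects with probability 1 under this law and satisfies*

$$\alpha_2\le(1+\epsilon)\,\frac{T-D+1}{T}.$$

*Hence the constants in (2) and (3) are the best possible.*

**Proof.** Write $r=T-D+1$, and let $n$ be a large multiple of $r$. Use $r^2$ coordinates, indexed by $(i,j)\in\mathbb Z_r^2$. On coordinate $(i,j)$ place one check, with period $r$, classes $i$ and $j$, and right side $e_{st}$. Take the law of this separated family, with clocks attached. It is shift-invisible by Lemma 4.

Call a word of length $D$ *regular at* $s$ if its clocks read $s,s+1,\dots,s+D-1$ modulo $n$. The test rejects if $x[0:D]$ is regular at some $s$, $y[0:D]$ is regular at some $t$, and

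$$x_0+x_{D-1}+y_0+y_{D-1}=e_{st}\quad\text{in coordinate }(s\bmod r,\ t\bmod r).$$

Under our law both words are regular and this equation is one of the checks, so the test always rejects.

Now let $X$ and $Y$ be any independent stationary series on this alphabet. Their clocks may behave arbitrarily. Let $\mu_s$ be the probability that $X[0:D]$ is regular at $s$, and put

$$\mu=\sum_s\mu_s,\qquad p=\sum_{i\in\mathbb Z_r}\ \max_{s\equiv i\ (\mathrm{mod}\ r)}\mu_s.$$

Define $\nu$ and $q$ likewise from $Y$.

Apply Lemma 5 once for each $(i,j)$. Take $A$ to be coordinate $(i,j)$ of $X_0+X_{D-1}$, and take $S=s$ if $X[0:D]$ is regular at some $s\equiv i$, with $S=*$ otherwise. Define $(S',A')$ from $Y$ in the same way, using the class $j$. Summing over $(i,j)$ gives

$$\mathbb P(\text{reject})\le p\nu+q\mu-pq.\tag{7}$$

It remains to constrain $p$ and $\mu$. Let $R_\tau$ be the event that $X[\tau:\tau+D]$ is regular. Put $E_\tau=R_\tau\setminus R_{\tau+1}$ and $\beta=\mathbb P(E_0)$. On $E_\tau$, the clock fails to advance by one between times $\tau+D-1$ and $\tau+D$, so none of $R_{\tau+1},\dots,R_{\tau+D-1}$ occurs. Thus $R_0,E_{-1},\dots,E_{-(D-1)}$ are disjoint, and

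$$\mu+(D-1)\beta\le1.$$

Let $\beta_s$ be the probability that $E_0$ occurs and $X_0$ has clock $s$. By stationarity, $\mu_{s+1}\ge\mu_s-\beta_s$. Going once around $\mathbb Z_n$ from a maximizer shows that every $\mu_{s'}$ is at least $\max_s\mu_s-\beta$. The smallest is at most $1/n$, so

$$p/r\le\max_s\mu_s\le\beta+1/n.$$

Since $D-1=T-r$, the last two displays and their counterparts for $Y$ give

$$(\mu-p)+\frac Tr\,p\le1+\frac Tn,\qquad(\nu-q)+\frac Tr\,q\le1+\frac Tn.$$

Multiply these inequalities. Using $\mu\ge p$, $\nu\ge q$ and $T/r\ge1$, we obtain

$$\Big(1+\frac Tn\Big)^2\ge\frac Tr\big[p(\nu-q)+q(\mu-p)+pq\big]=\frac Tr\,(p\nu+q\mu-pq).$$

By (7), $\alpha_2\le(1+T/n)^2\,r/T$, which is the required bound for large $n$.

This test has $\alpha_{\rm sh}=\alpha_1=1$. So (3) is sharp for $D\ge2$, and the case $D=T$ shows that the factor $T$ in (2) is sharp. For $D=1$, (2) and (3) already give $\alpha_{\rm sh}=\alpha_2$. ∎

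This establishes the sharp constants.

A binary sample has no room for a clock, and a single binary check holds by chance half the time. We therefore interleave random checks with many different periods, and leave the phases unobserved.

**Theorem 7.** *For every $T\ge512$ there is a shift-invisible law on pairs of binary records, under which each record consists of independent fair bits, and a nonrandomized test with*

$$\alpha_2\le 2^{20}/T$$

*whose power against this law is at least $1-T^2\,2^{-T/8}$.*

**Proof.** Choose $W=2^J$ with $T/8<W\le T/4$, so that $J\ge7$. Take $G=\mathbb F_2$, $d=1$ and $n=W$. For each $j=7,\dots,J$ use $4j+28$ checks of period $2^j$, each with its two residue classes equal. Since

$$\sum_{j\ge7}(4j+28)\,2^{-j}=\frac{15}{16}<1,$$

we can choose disjoint classes in increasing order of $j$. Indeed, at each step the classes already chosen form a union of classes modulo $2^j$ of density less than 1. The family is therefore separated.

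Let each function $c$ depend only on the two interior words in (6). We choose these functions below. Whatever the choice, Lemma 4 gives a shift-invisible law with uniform records.

Call a record *repeat-free* if its segments of length $W$ at different positions are distinct. The test rejects if both records are repeat-free and there exist phases for which all the checks hold. In a uniform record, two such segments agree with probability $2^{-W}$, even if they overlap. A union bound gives the stated power.

To bound the level, consider longer binary words $u$ and $v$, of length $T+W-1$. Call an integer point $(g,h)\in[0,W)^2$ a *hit* if the test rejects $(u[g:g+T],v[h:h+T])$. We will choose the functions $c$ so that

$$\text{every pair }(u,v)\text{ has at most }2^{14}\,T\text{ hits.}\tag{8}$$

This suffices. If $u$ and $v$ come from independent stationary series, each point is a hit with probability $\mathbb P(\text{reject})$. Hence $\mathbb P(\text{reject})\le2^{14}T/W^2\le2^{20}/T$.

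Draw all values of all the functions $c$ as independent fair bits, and fix $u$ and $v$. We may assume that each contains a repeat-free record, since otherwise there are no hits for any $c$.

Every record $u[g:g+T]$ contains $u[W:4W]$. The words $u[s+W:s+2W]$ for $0\le s<2W$ are therefore distinct, and likewise for $v$. A check of period $L$, applied at the point $(g,h)$ with any phases, starts at positions

$$(s,t)\in[g,g+L)\times[h,h+L)\subset[0,2W)^2\tag{9}$$

of $u$ and $v$. Its interior words contain $u[s+W:s+2W]$ and $v[t+W:t+2W]$, because $T-L\ge3W$. Different starting pairs thus evaluate $c$ at different arguments. Consequently the equations (6), indexed by a check and a starting pair, hold independently with probability $1/2$.

Subdivide $[0,W)^2$ into dyadic squares of sides $2^J,2^{J-1},\dots,2^7$. These form a rooted tree in which each non-leaf has four children. Call a square of side $L=2^j$ *open* if, at some point in it and for some phases, all the checks of period $L$ hold. There are $L^2$ points, and only the $L^2$ pairs of phases modulo $L$ matter. So the square is open with probability at most

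$$L^4\,2^{-(4j+28)}=2^{-28}.$$

Colour the square with lower corner $(kL,k'L)$ by the parities of $k$ and $k'$. By (9), whether it is open depends only on equations of period $L$ whose starting pair lies in the square of side $2L$ with the same lower corner. For distinct squares of equal size and colour, these enlarged squares are disjoint. Squares of different sizes use different checks. Hence the squares of any one colour are open independently.

Any $T$ squares include at least $T/4$ of one colour, so they are all open with probability at most $2^{-7T}$. There are at most $16^T$ subtrees with $T$ vertices that contain the root, since such a subtree is determined by listing, in breadth-first order, which children of each vertex it includes. There are at most $2^{5T/2}$ pairs $(u,v)$.

The probability that some pair under consideration has such a subtree with every square open is therefore at most

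$$2^{5T/2}\cdot2^{4T}\cdot2^{-7T}=2^{-T/2}<1.$$

Fix functions $c$ for which this does not happen. If a pair $(u,v)$ has any hits, the squares containing them are open and form a subtree containing the root. There are thus fewer than $T$ such squares. Every hit lies in one of side $2^7$, which proves (8). ∎

**Theorem 8.** *Computing $\alpha_2(\phi)$ from a rational table for $\phi$ is NP-hard, even for $T=2$, when the alphabet is part of the input.*

**Proof.** For a rational $n\times n$ matrix $B$, it is NP-hard to compute

$$\|B\|=\max_{\xi,\eta\in\{-1,1\}^n}\sum_{s,t}B_{st}\,\xi_s\eta_t$$

(Rohn, 2000). Rescale so that $|B_{st}|\le1$, and use the alphabet $\mathbb Z_n\times\{-1,0,1\}$. Call the steps $(s,0)\to(s,\pm1)$ and $(s,\pm1)\to(s+1,0)$ *legal*.

Put $F(x,y)=0$ unless both $x_0\to x_1$ and $y_0\to y_1$ are legal. If both are, with $x_1=(s,\xi)$ and $y_1=(t,\eta)$, put $F(x,y)=3n+B_{st}\xi\eta$. Then $\phi=F/(3n+1)$ is a test.

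By Lemma 1 and bilinearity, $\alpha_2$ is attained when each series runs around a simple cycle, of length at most $3n$. If either cycle has an illegal step, then

$$\mathbb EF\le\Big(1-\frac1{3n}\Big)(3n+1)<3n.$$

A legal simple cycle has length $2n$ and chooses one sign for each $s$, and every choice of signs is possible. Two such cycles give $\mathbb EF=3n+\sum_{s,t}B_{st}\xi_s\eta_t/(4n^2)$. Since $\|B\|\ge0$, we conclude that

$$(3n+1)\,\alpha_2(\phi)=3n+\frac{\|B\|}{4n^2}.\qquad∎$$
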